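\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]

\begin{document}

\begin{center}
{\Large\bf Block minima and maximal tail dependence:\\[2pt] a proof by two rectangles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Sun, Yang and Zitikis estimate the tail order of maximal dependence of a copula by averaging block minima. Their main theorem says that the expected block minimum is close to the tail order when the blocks are large and the threshold is small. We give a short, self-contained proof that bounds the minimized function on two explicit rectangles and needs only the definition of regular variation. We also show by example that the threshold has to be chosen after the block size.
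\end{quote}

\section{Introduction}

Joint extreme losses of two financial instruments are described by the behaviour of their copula $C$ near the origin. A common summary is the exponent with which $C(q,q)$ decays when $q\downarrow 0$ \cite{HJ2011}. The square $[0,q]\times[0,q]$, however, can carry less probability than other rectangles of the same area. For this reason, Furman et al.\ \cite{FSZ2015} work with
\begin{equation}\label{def-pi}
\Pi^*(q)=\max_{x\in[q^2,1]}C(x,q^2/x),\quad 0<q\le 1.
\end{equation}
Suppose, as we do throughout, that $\Pi^*(q)=\ell^*(q)q^{\kappa^*}$ for a positive function $\ell^*$ that varies slowly at $0$. In other words,
\begin{equation}\label{rv}
\lim_{q\downarrow 0}\frac{\Pi^*(wq)}{\Pi^*(q)}=w^{\kappa^*}\quad\text{for every}\quad w>0.
\end{equation}
The exponent $\kappa^*$ is known as the tail order of maximal dependence (TOMD).

Sun et al.\ \cite{SYZ2020} introduced the average block-minima estimator of $\kappa^*$ in a setting without $\ell^*$. In \cite{SYZ2022} they accommodated $\ell^*$ by means of a threshold, and Theorem~3.1 of that paper says that the deterministic bias of the estimator can be made arbitrarily small. The proof has two parts. The first one shows that a random remainder vanishes in probability, using a three-way partition of the sample space, the uniform convergence theorem for slowly varying functions, and a bound for Kendall's distribution function. The second one, which the authors model on \cite[Theorem~3.2]{SYZ2020}, combines dominated convergence with a study of the region between two level curves, into which a rectangle is fitted with two vertices on the maximizing path.

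In the present paper we prove the theorem without these devices. The main new step is to apply its dependence assumption at a second, smaller threshold. This controls the copula within a constant factor on a set of substantial probability, and the factor becomes negligible once logarithms are taken. Hence, there is no need to find probability mass close to the maximizing path.

\begin{note}
For copulas with a non-degenerate tail copula, a related measure is studied by Koike et al.\ \cite{KKH2023}, and the existence and asymptotics of maximizing paths are established in \cite{KHT2026}. We are not aware of a proof of the block-minima theorem that takes a route different from that of \cite{SYZ2022}.
\end{note}

We proceed as follows. Section~\ref{sec-setup} recalls the paths and the estimator. In Section~\ref{sec-main} we state the theorem, explain the idea behind its proof, and discuss two examples. Section~\ref{sec-conclusion} is a brief summary. The complete proof, which does not depend on the examples, is in Appendix~\ref{app}.

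\section{MTD paths and block minima}\label{sec-setup}

We keep the notation of \cite{SYZ2022} wherever possible.

\subsection{MTD paths}

Let $\varphi^*(q)$ attain the maximum in equation~\eqref{def-pi}, and put $\psi^*(q)=q^2/\varphi^*(q)$. The curve $(\varphi^*(q),\psi^*(q))_{0<q\le1}$, which is required to approach the origin when $q\downarrow0$, is a path of maximal tail dependence (MTD). It gives the rectangles
\[
\mathcal R_q=[0,\varphi^*(q)]\times[0,\psi^*(q)]
\]
of area $q^2$ and probability $\Pi^*(q)$. Every rectangle $[0,u]\times[0,v]$ of area at most $r^2\in(0,1]$ can be enlarged, within the unit square, to one of area $r^2$. Therefore,
\begin{equation}\label{max}
C(u,v)\le\Pi^*(r)\quad\text{whenever}\quad uv\le r^2.
\end{equation}

Let $\mathbb P_q$ be the law of $(U,V)\sim C$ conditioned on $(U,V)\in\mathcal R_q$. After $\mathcal R_q$ is rescaled to the unit square, this law has the cdf
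\[
F_q^*(u,v)=\frac{C(u\varphi^*(q),v\psi^*(q))}{\Pi^*(q)},\quad u,v\in[0,1].
\]

\subsection{The expected block minimum}

For $(u,v)\in\mathcal R_q$, let
\[
g_q(u,v)=\frac{\log\big(\Pi^*(q)/C(u,v)\big)}{\log\big(q/\sqrt{uv}\,\big)}.
\]
We omit the two axes and the top-right vertex of $\mathcal R_q$, which have probability zero because $C$ has uniform marginals. At all other points the numerator is non-negative and the denominator is positive.

The simplified estimator of \cite[Section~3.3]{SYZ2022} splits independent pairs $(U_{i,q},V_{i,q})$ with law $\mathbb P_q$ into blocks of size $m$, minimizes $g_q$ over each block, and averages the minima. When the number of blocks grows, it converges to
\[
\kappa^*(m,0,q)=\mathbb E\Big[\min_{1\le i\le m}g_q(U_{i,q},V_{i,q})\Big].
\]
This is the quantity in \cite[equation~(3.12)]{SYZ2022}, whose middle argument $0$ indicates the use of the logarithm in the numerator.

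\section{Justification of the estimator}\label{sec-main}

\subsection{Approximating the TOMD $\kappa^*$}

The following is Theorem~3.1 of \cite{SYZ2022} with its quantifiers written out.

\begin{theorem}\label{thm}
Let $q_0\in(0,1]$. Assume that $\varphi^*$ and $\psi^*$ are non-decreasing on $(0,q_0]$ and that, for every $q\in(0,q_0]$,
\begin{equation}\label{pqd}
F_q^*(u,v)\ge uv\quad\text{for all}\quad u,v\in[0,1].
\end{equation}
Then
\begin{equation}\label{main}
\lim_{m\to\infty}\,\limsup_{q\downarrow0}\big|\kappa^*(m,0,q)-\kappa^*\big|=0.
\end{equation}
\end{theorem}

Thus, any prescribed accuracy is reached for every sufficiently large $m$ and, given $m$, for every sufficiently small $q$. In \cite{SYZ2022}, bound~\eqref{pqd} is imposed for arbitrary $q\in(0,1]$ and the two functions are strictly increasing, so the assumptions above hold with $q_0=1$.

To see why the theorem is true, note that a minimum of $m$ values is large when \emph{all} of them are large, and small when \emph{one} of them is small. Accordingly, we exhibit two rectangles inside $\mathcal R_q$:
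\begin{enumerate}
\item[(1)] A slightly shrunken copy of $\mathcal R_q$. Its probability is close to $1$, and on it $g_q$ cannot be much below $\kappa^*$, due to bound~\eqref{max}.
\item[(2)] The rectangle $\mathcal R_{wq}$, for a small fixed $w$, with a strip removed along each axis. Its $\mathbb P_q$-probability stays away from $0$ when $q\downarrow0$, and on it $g_q$ cannot be much above $\kappa^*$, due to bound~\eqref{pqd} at the threshold $wq$.
\end{enumerate}

\begin{note}
Three elementary ingredients are shared with the proof in \cite{SYZ2022}: the use of maximality to bound $C$ from above, the inequality $g_q\le2$, and the union bound for two strips along the axes. The last one serves there to control the random remainder, whereas here it supplies the mass of rectangle~(2). For rectangle~(1) we iterate along a geometric sequence, which is the classical idea behind Potter's bounds \cite[Theorem~1.5.6]{BGT1987}. No result from these sources is invoked in the proof.
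\end{note}

\begin{note}
The proof also gives a rate. Setting $w=m^{-1/(2\kappa^*)}$ in bound~\eqref{upper} below and using bound~\eqref{lower}, we obtain, for all $m\ge2$,
\[
\limsup_{q\downarrow0}\big|\kappa^*(m,0,q)-\kappa^*\big|\le\frac{10\kappa^*}{\log m}+2e^{-\sqrt m/4}.
\]
We do not claim that this rate is optimal.
\end{note}

\subsection{Insights into the theorem: two examples}

The first example shows that the limits in statement~\eqref{main} can be neither interchanged nor taken jointly. Hence, the phrase ``sufficiently small $q$'' in \cite[Theorem~3.1]{SYZ2022} must allow $q$ to depend on $m$.

\begin{example}
For $x\ge0$, let
\[
f(e^{-x})=\exp\Big(-\int_0^x\sin^2(y^2)\,\mathrm dy\Big),\qquad
h(e^{-x})=\exp\Big(-\int_0^x\cos^2(y^2)\,\mathrm dy\Big).
\]
Then $f(t)h(t)=t$. Since $\int_0^\infty\cos(2y^2)\,\mathrm dy$ converges, we have $f(t)\sim c\sqrt t$ when $t\downarrow0$, for some $c>0$. Thus, $f$ and $h$ are continuous and strictly increasing cdfs on $[0,1]$. Take independent $X,Y\sim f$ and $Z\sim h$. The cdf of the pair $(\max\{X,Z\},\max\{Y,Z\})$ is
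\[
C(u,v)=f(u)f(v)h(\min\{u,v\})=\frac{uv}{h(\max\{u,v\})},
\]
which is a copula from the semilinear family \cite{DKMS2008}. As $\max\{u,v\}\ge\sqrt{uv}$, the diagonal is an MTD path, and so $\Pi^*(t)=tf(t)$ and $\kappa^*=3/2$. Furthermore,
\[
F_q^*(u,v)=\frac{uv\,h(q)}{h(q\max\{u,v\})}\ge uv .
\]
Hence, the assumptions of Theorem~\ref{thm} hold with $q_0=1$ and a strictly increasing path.

Now let $q=e^{-\sqrt{j\pi}}$ for an integer $j\ge1$. When $t\uparrow q$,
\[
g_q(t,t)=1+\frac{\log(f(q)/f(t))}{\log(q/t)}\to1+\sin^2(j\pi)=1 .
\]
For $0<t<q$, the function $g_q$ is continuous at $(t,t)$. Every neighbourhood of this point has positive probability, because it is hit when $Z$ is near $t$ and $X,Y\le t/2$. Consequently, $\mathbb P_q(g_q<1+\varepsilon)>0$ for every $\varepsilon>0$. Since $g_q\le2$, we conclude that
\[
\lim_{m\to\infty}\kappa^*(m,0,q)\le1<\kappa^*
\]
at each of these thresholds, although they tend to $0$ when $j\to\infty$.
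\end{example}

The second example points to a difficulty that is avoided by not placing two vertices of a rectangle on the MTD path.

\begin{example}
The inequality in the last display of \cite[Appendix~A.1]{SYZ2022} amounts to
\begin{equation}\label{cross}
C(\varphi^*(s),\psi^*(t))+C(\varphi^*(t),\psi^*(s))\le2\Pi^*(\sqrt{st}\,)
\end{equation}
for small $t$ and a fixed ratio $s/t<1$. It is not an instance of bound~\eqref{max}, because one of the two areas on the left-hand side can exceed $st$. Consider the Marshall-Olkin copula \cite{MO1967}
\[
C(u,v)=\min\{u^{1/4}v,\,uv^{3/4}\}.
\]
Here $\varphi^*(t)=t^{1/2}$, $\psi^*(t)=t^{3/2}$, $\Pi^*(t)=t^{13/8}$ and $F_q^*=C$, so Theorem~\ref{thm} applies. When $s=t/16$, the first term of bound~\eqref{cross} equals $2^{-2}t^{13/8}$, which already exceeds the right-hand side $2^{-9/4}t^{13/8}$. Therefore, the use of bound~\eqref{cross} would require a restriction on $s/t$ and a further argument. Our proof does not use it.
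\end{example}

\section{Conclusion}\label{sec-conclusion}

We have derived the block-minima theorem of \cite{SYZ2022} from pointwise bounds on two rectangles. Regular variation enters only through its definition, and monotonicity of the MTD path only through the inclusion $\mathcal R_{wq}\subseteq\mathcal R_q$. The argument gives an explicit bound on the limiting bias, and the order in which it chooses the block size and the threshold cannot be reversed under the stated assumptions.

\begin{thebibliography}{9}

\bibitem{BGT1987}
Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press, Cambridge.

\bibitem{DKMS2008}
Durante, F., Koles\'arov\'a, A., Mesiar, R., and Sempi, C. (2008). Semilinear copulas. \emph{Fuzzy Sets and Systems}, 159, 63--76.

\bibitem{FSZ2015}
Furman, E., Su, J., and Zitikis, R. (2015). Paths and indices of maximal tail dependence. \emph{ASTIN Bulletin}, 45, 661--678.

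\bibitem{HJ2011}
Hua, L., and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. \emph{Journal of Multivariate Analysis}, 102, 1454--1471.

\bibitem{KHT2026}
Koike, T., Hofert, M., and Tsunekawa, H. (2026). Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\bibitem{KKH2023}
Koike, T., Kato, S., and Hofert, M. (2023). Measuring non-exchangeable tail dependence using tail copulas. \emph{ASTIN Bulletin}, 53, 466--487.

\bibitem{MO1967}
Marshall, A.W., and Olkin, I. (1967). A multivariate exponential distribution. \emph{Journal of the American Statistical Association}, 62, 30--44.

\bibitem{SYZ2020}
Sun, N., Yang, C., and Zitikis, R. (2020). A statistical methodology for assessing the maximal strength of tail dependence. \emph{ASTIN Bulletin}, 50. doi:10.1017/asb.2020.21.

\bibitem{SYZ2022}
Sun, N., Yang, C., and Zitikis, R. (2022). Tail maximal dependence in bivariate models: estimation and applications. \emph{Mathematical Methods of Statistics}. Our references are to the version arXiv:2207.13248.

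\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app}

All thresholds below belong to $(0,q_0]$. In the original coordinates, condition~\eqref{pqd} at a threshold $r$ reads
\begin{equation}\label{min}
C(u,v)\ge\frac{uv}{r^2}\,\Pi^*(r)\quad\text{for all}\quad(u,v)\in\mathcal R_r.
\end{equation}
With $r=q$, this gives $0\le g_q\le2$. We also have $\kappa^*\ge1$. Indeed, $C(u,v)\le\min\{u,v\}$ implies $\Pi^*(r)\le r$, and since the successive ratios of the sequence $\Pi^*(3^{-n})$ tend to $3^{-\kappa^*}$, we have $3^{-\kappa^*}=\lim_{n}\Pi^*(3^{-n})^{1/n}\le1/3$.

\subsection{The lower bound}

Fix $k\in(0,\kappa^*)$, $\lambda\in(0,1)$, and an integer $N\ge1$. By statement~\eqref{rv}, we have $\Pi^*(\lambda r)\le\lambda^k\Pi^*(r)$ for all $r\le q$, provided that $q$ is sufficiently small. Each point $(u,v)$ of the rectangle
\[
A=\big(0,\lambda^N\varphi^*(q)\big]\times\big(0,\lambda^N\psi^*(q)\big]
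\]
satisfies $\lambda^{n+1}q<\sqrt{uv}\le\lambda^nq$ for some integer $n\ge N$. Bound~\eqref{max} then gives $C(u,v)\le\Pi^*(\lambda^nq)\le\lambda^{kn}\Pi^*(q)$, and so
\[
g_q(u,v)\ge\frac{kn}{n+1}\ge\frac{kN}{N+1}.
\]
By condition~\eqref{pqd}, all the $m$ pairs fall into $A$ with probability $F_q^*(\lambda^N,\lambda^N)^m\ge\lambda^{2Nm}$. Since $g_q\ge0$, it follows that
\[
\liminf_{q\downarrow0}\kappa^*(m,0,q)\ge\frac{kN}{N+1}\,\lambda^{2Nm}.
\]
Letting first $\lambda\uparrow1$, and then $N\to\infty$ and $k\uparrow\kappa^*$, we obtain
\begin{equation}\label{lower}
\liminf_{q\downarrow0}\kappa^*(m,0,q)\ge\kappa^*\quad\text{for every}\quad m\ge1.
\end{equation}

\subsection{The upper bound}

Fix $w\in(0,1)$, put $r=wq$, and consider the rectangle
\[
B=\big(\varphi^*(r)/9,\,\varphi^*(r)\big]\times\big(\psi^*(r)/9,\,\psi^*(r)\big].
\]
Monotonicity of $\varphi^*$ and $\psi^*$ gives $B\subseteq\mathcal R_r\subseteq\mathcal R_q$. The set $\mathcal R_r\setminus B$ is the union of two strips along the axes, each of area $(r/3)^2$. Hence, by bound~\eqref{max} and statement~\eqref{rv},
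\[
\mathbb P_q(B)\ge\frac{\Pi^*(r)-2\Pi^*(r/3)}{\Pi^*(q)}
\;\xrightarrow[q\downarrow0]{}\;w^{\kappa^*}\big(1-2\cdot3^{-\kappa^*}\big)\ge\frac{w^{\kappa^*}}{3}.
\]
On $B$ we have $r^2/81<uv\le r^2$, and thus $C(u,v)\ge\Pi^*(r)/81$ by bound~\eqref{min}. Therefore,
\[
\sup_B g_q\le\frac{\log\big(81\,\Pi^*(q)/\Pi^*(r)\big)}{\log(1/w)}
\;\xrightarrow[q\downarrow0]{}\;\kappa^*+\frac{\log81}{\log(1/w)}.
\]
The block minimum is at most $\sup_Bg_q$ if one of the $m$ pairs falls into $B$, and at most $2$ otherwise. As $\log81<5$, for all sufficiently small $q$ and all $m\ge1$ we have
\begin{equation}\label{upper}
\kappa^*(m,0,q)\le\kappa^*+\frac{5}{\log(1/w)}+2\Big(1-\frac{w^{\kappa^*}}{4}\Big)^m.
\end{equation}
Take the upper limit when $q\downarrow0$, then let $m\to\infty$, and finally let $w\downarrow0$. Together with bound~\eqref{lower}, this proves statement~\eqref{main}. \qed

\end{document}
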